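# Near-optimal expert allocation in the analytic hierarchy process with a bounded number of rounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Analytic hierarchy process (AHP); Ranking and selection (R&S); Parallel evaluation; Approximation scheme

## Abstract

In the Dirichlet-multinomial version of the analytic hierarchy process, each expert names the best design under one criterion, and a budget of experts is divided among criteria of known weights. The policy that maximizes the Bayesian probability of correct selection (PCS) consults experts one at a time and is defined by a dynamic program of exponential size. We show that both features can be avoided at an arbitrarily small additive loss ε in PCS. Under uniform priors, and more generally under independent symmetric Dirichlet priors with parameters at least one, a randomized policy comes within ε of the optimum, with the same budget, in a number of parallel rounds that depends only on ε. This number does not depend on the weights or on the numbers of designs, criteria and experts. For fixed ε, the policy needs a nearly linear number of arithmetic operations and random draws. For asymmetric priors with parameters at least one, the same holds with constants that also depend on the number of designs. The constants are very large, so the results are structural.

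## 1. Introduction

The analytic hierarchy process (AHP) scores each design by a weighted sum of its local priorities under several criteria (Saaty, 1980). These priorities come from experts, whose time is limited. Huang et al. (2015) therefore treated the assignment of experts to criteria as a ranking and selection problem.

Xiao et al. (2024) gave this problem a Bayesian form that needs no pairwise comparison matrices. Each expert casts one vote, the local priorities have Dirichlet priors, and the goal is to maximize the probability of correct selection (PCS) with $N$ experts. With $K$ designs and $L$ criteria, the dynamic program has $\binom{N+KL}{KL}$ states. They proposed a knowledge gradient heuristic and an asynchronous variant, building on Frazier et al. (2008), Kamiński and Szufel (2014) and Peng et al. (2018). They proved that the first finds the best design as $N\to\infty$. They also observed numerically that running three evaluations at once costs almost nothing.

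Two questions remain. Can a tractable policy approach the optimal PCS at the budget actually available? And how much waiting for earlier answers does such a policy require?

The closest guarantees concern other models. Budgeted selection among independent coins is NP-hard with unequal costs (Madani et al., 2004), and constant-factor approximations are known for the expected value of the selected arm (Guha & Munagala, 2013; Guha, 2026). Policies with a bounded number of adaptive blocks were introduced for the stochastic knapsack problem by Bhalgat et al. (2011), and they lead to approximation schemes for several probing problems (Fu et al., 2018; Segev & Singla, 2021). The framework of Fu et al. requires items that are probed once and a state value that never decreases. In the AHP, criteria are revisited, scores move in both directions, and each vote concerns every design. As for parallelism, finding the best of $K$ coins with optimal worst-case sample complexity takes a number of rounds that grows with $K$ (Agarwal et al., 2017).

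This study answers both questions for Dirichlet parameters at least one. The main result, Theorem 2, covers priors that treat the designs symmetrically, including the uniform prior that Xiao et al. use by default. For all $K$, $L$, $N$ and all weights, it gives a policy that uses at most $N$ experts in at most $C(\varepsilon)$ rounds and loses at most $\varepsilon$ in PCS against the best fully sequential policy. Its running time is $C(\varepsilon)(N+KL\log 2L)$ in a unit-cost model. Theorem 1 removes the symmetry condition when the number of competing designs is bounded. The PCS is averaged over the prior, and the final selection need not be the design with the largest posterior mean. To our knowledge, these are the first finite-budget guarantees of near-optimality for this model.

Several ingredients have earlier sources. Screening before selection is standard in R&S (Nelson et al., 2001). Feeding a sequential policy from a buffer appears in work on delayed feedback (Joulani et al., 2013). Our simulated trees resemble sparse sampling (Kearns et al., 2002), and our manufactured votes are related to sample amplification (Axelrod et al., 2020).

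Section 2 states the model. Section 3 treats a bounded number of competing designs, and Section 4 treats any number. Section 5 concludes. The two theorems are proved in the appendices.

## 2. Problem formulation

We use the following notation.

| Symbol | Meaning |
|---|---|
| $K,\ L,\ N$ | numbers of designs, criteria and experts, with $K\ge2$ and $L,N\ge1$ |
| $w_l$ | known weight of criterion $l$, with $w_l>0$ and $\sum_l w_l=1$ |
| $\boldsymbol p_l=(p_{k,l})_k$ | local priorities under criterion $l$ |
| $\boldsymbol\alpha_l,\ A_l$ | prior parameters of $\boldsymbol p_l$ and their sum |
| $g_k=\sum_l w_lp_{k,l}$ | global priority of design $k$ |
| $\langle1\rangle$ | the design with the largest $g_k$, almost surely unique |
| $\Delta_k=g_k-\max_{j\ne k}g_j$ | lead of design $k$ |
| $y_{k,l}=p_{k,l}(1-p_{k,l})$ | variance of one vote for $k$ under criterion $l$ |

**Assumption 1.** Given the local priorities, votes are independent, and a vote under criterion $l$ goes to design $k$ with probability $p_{k,l}$.

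**Assumption 2.** The vectors $\boldsymbol p_l\sim Dir(\boldsymbol\alpha_l)$ are independent, and every $\alpha_{k,l}\ge1$.

**Assumption 3** (used only in Section 4 and Appendix B). For every $l$, $\alpha_{1,l}=\dots=\alpha_{K,l}$. The common value may depend on $l$.

### 2.1. Model formulation

A policy requests at most $N$ votes, adaptively and possibly at random, and then names a design $\hat k$. Its PCS is $P(\hat k=\langle1\rangle)$, taken over the prior, the votes and the randomization. Let $V(N)$ be the largest PCS. Xiao et al. (2024) require $\hat k$ to maximize the posterior mean, so their optimum is at most $V(N)$. For a set $S$ of designs, let $V_S(N)$ be the largest probability of naming the best member of $S$.

A *round* is a set of requests that is fixed before any of its answers is seen. In running times, one *operation* is an arithmetic operation on real numbers (including a square root, rounding or comparison) or a draw from a uniform, normal or gamma distribution.

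After any history, the posterior is obtained by adding the vote counts to the $\boldsymbol\alpha_l$, so it again satisfies Assumption 2. Such distributions are log-concave. Marginals and linear images of log-concave distributions are log-concave (Prékopa, 1973).

**Lemma 1.** *Let $X$ be a real log-concave variable with standard deviation $\sigma>0$.*

*(a) Its density is at most $1/\sigma$, and $E(X-EX)^4\le\kappa\sigma^4$ for a universal constant $\kappa$.*

*(b) If $X\in[0,1]$ and $0<\eta<1$, then $P\{X(1-X)<\eta^2E[X(1-X)]\}\le2\eta$.*

**Proof.** Part (a) is standard (Lovász & Vempala, 2007, Section 5). For (b), the function $H(x)=-\ln P(X>x)$ is convex, with $H(0)=0$ and $EH(X)=1$. Jensen's inequality gives $H(EX)\le1$, so $P(X\le\eta EX)\le H(\eta EX)\le\eta$. The same holds for $1-X$. Finally, $EX\cdot E(1-X)\ge E[X(1-X)]$. ∎

### 2.2. Dynamic allocation

A sequential policy can be run on votes that arrive in batches, and it can be given slightly more votes than were collected. The price is a small perturbation of the priorities.

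**Proposition 1.** *Let $m\ge2$ be an integer, and put*
$$T=2m^2,\qquad \gamma=\frac1{4(T+1)},\qquad b_l=\max\{1,\lfloor A_l/m\rfloor\}.$$
*For each criterion there is a randomized device that reads at most $T$ batches of $b_l$ real votes and emits virtual votes on request. The devices are independent, and there are vectors $\tilde{\boldsymbol p}_l$ with the following properties.*

*(a) The vector $\tilde{\boldsymbol p}_l$ and the virtual votes have the same joint law as $\boldsymbol p_l$ and the real votes.*

*(b) For every affine function $f$, $E(f(\tilde{\boldsymbol p}_l)-f(\boldsymbol p_l))^2\le(12/m)\operatorname{Var}f(\boldsymbol p_l)$.*

*(c) Suppose that a policy seeing only virtual votes requests $X\le N$ of them. The devices then read at most $X$ real votes. With probability at least $1-T/(\gamma^2N)$, they read at most $(1-4\gamma)X+\gamma N$.*

**Proof.** Drop the index $l$. Assume that $Ef(\boldsymbol p)=0$, and let $v=\operatorname{Var}f(\boldsymbol p)$. After $n$ votes, the expected posterior variance of $f(\boldsymbol p)$ is $vA/(A+n)$. Since $Tb\ge mA$,
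$$E\operatorname{Var}(f(\boldsymbol p)\mid Tb\text{ votes})\le v/m.\tag{1}$$
Draw $\boldsymbol p^\circ$ from the posterior given the first $Tb$ real votes, and extend these votes by independent votes from $\boldsymbol p^\circ$. The vector $\boldsymbol p^\circ$ and the extended sequence have the original joint law. By (1), $E(f(\boldsymbol p^\circ)-f(\boldsymbol p))^2\le2v/m$.

*Case $A<m$.* Here $b=1$. Let $I$ be an independent Bernoulli variable with mean $1-1/m$. If $I=1$, take $\tilde{\boldsymbol p}=\boldsymbol p^\circ$ and emit the extended sequence. Otherwise draw $\tilde{\boldsymbol p}$ afresh from the prior and simulate its votes. Then (a) holds, $I$ is independent of the virtual votes, and $E(f(\tilde{\boldsymbol p})-f(\boldsymbol p^\circ))^2=2v/m$. Emitting $x$ votes requires at most $I\min(x,T)$ real ones.

*Case $A\ge m$.* First emit $2b$ votes simulated from an independent prior draw, and let $\boldsymbol c$ be their counts. Independently draw $\beta\sim Beta(2b,A)$ and $\boldsymbol q\sim Dir(\boldsymbol c)$, the latter on the support of $\boldsymbol c$. Set
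$$\tilde{\boldsymbol p}=(1-\beta)\boldsymbol p^\circ+\beta\boldsymbol q.$$
By the gamma representation of the Dirichlet law, $\tilde{\boldsymbol p}\sim Dir(\boldsymbol\alpha+\boldsymbol c)$ given the emitted votes. Each later virtual vote is drawn from $\boldsymbol q$ with probability $\beta$, and is otherwise the next unused vote of the extended sequence. These votes are conditionally independent with law $\tilde{\boldsymbol p}$, which proves (a).

Since $E[f(\tilde{\boldsymbol p})\mid\boldsymbol p^\circ]=f(\boldsymbol p^\circ)A/(A+2b)$, we have
$$E(f(\tilde{\boldsymbol p})-f(\boldsymbol p^\circ))^2=\frac{4bv}{A+2b}\le\frac{4v}m.$$
Emitting $x$ votes requires $z\le\min\{Tb,(x-b)^+\}$ real ones. If $z>0$, then $x\ge z+b\ge z(1+1/T)$. Thus $z\le(1-4\gamma)x$.

In both cases (b) follows from $(2+\sqrt2)^2<12$. For (c), condition on all virtual votes. The sum of the above bounds on the real votes is at most $X$, has mean at most $(1-4\gamma)X$, and has variance at most $TN$. Apply Chebyshev's inequality. ∎

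## 3. The bounded-round policy of AHP

### 3.1. Derivation

Suppose that the competing designs form a set $S$ of size $J$. The winner is determined by the $d=\binom J2$ differences $g_j-g_k$. After standardization, these form a sum $Z=\sum_lZ_l$ of independent vectors whose variances $v_l=E|Z_l|^2$ add up to $d$.

A criterion is *expensive* if its batch size is large compared with $Nv_l$. No policy can learn much from such criteria, so they are ignored. Each remaining criterion is encoded as a walk down one of finitely many trees.

Only boundedly many of these criteria are *heavy*, in the sense that $v_l$ exceeds a small threshold. The *light* ones are divided into boundedly many groups with a common tree and similar cost per unit of variance. A *job* advances all members of a group that stand at the same node. Job totals are nearly independent normal variables. This leaves a decision problem of bounded size, which we call the *job model*.

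### 3.2. Evaluation procedure

The thresholds, the encoder and the job model are specified in Appendix A.

> **Algorithm 1.** Bounded-round policy.
>
> **INPUT:** Budget $N$, weights, Dirichlet parameters, set $S$ and accuracy $\varepsilon$.
>
> 1. Compute $v_l$ and $b_l$, and set aside the expensive criteria.
> 2. Assign a tree to every other criterion by simulation. Form the groups of light criteria.
> 3. Simulate every feasible deterministic policy of the job model, and keep the best.
> 4. Follow that policy. Each paid job, and each batch of a heavy criterion, takes one round. Stop before any round that would exceed $N$.
>
> **OUTPUT:** The design named by that policy, or any member of $S$ after an early stop.

### 3.3. Finite-budget optimality

**Theorem 1.** *For every $J\ge2$ and $\varepsilon>0$ there is a constant $C=C(J,\varepsilon)$ with the following property. Under Assumptions 1 and 2, for all $K,L,N$, all weights and every set $S$ of $J$ designs, Algorithm 1 names the best member of $S$ with probability at least $V_S(N)-\varepsilon$. It uses at most $N$ experts, $C$ rounds and $C(N+KL)$ operations.*

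**Proof.** See Appendix A.

Taking $S$ to be the set of all designs solves the original problem to within $\varepsilon$ for each fixed $K$.

## 4. The screening policy of AHP

### 4.1. Derivation

To remove the dependence on $K$, we spend a small fraction of the budget on a pilot round and then keep a bounded shortlist. Three facts make this possible under Assumption 3.

First, log-concavity provides a single scale $u$ for the top of the ranking. The winner's lead is rarely much larger than $u$, and the expected number of designs within $xu$ of the winner is at most $e^x$.

Second, let $\bar y_l$ be a typical value of $y_{\langle1\rangle,l}$, as defined in Appendix B, and put
$$U(\boldsymbol n)=\sum_l\frac{w_l^2\bar y_l}{A_l+n_l}.\tag{2}$$
If any sequential policy has PCS at least $\varepsilon$, then some fixed allocation of the same budget has $U=O(u^2)$.

Third, a fixed fraction of that allocation still has $U=O(u^2)$. After such a pilot, the true winner is with high probability within $O(u)$ of the top in a single posterior draw. The first fact then bounds its rank in that draw.

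### 4.2. Evaluation procedure

The fraction $f$ and the size $J$ below depend only on $\varepsilon$. They are specified in Appendix B.

> **Algorithm 2.** Screening policy.
>
> **INPUT:** Budget $N$, weights, symmetric Dirichlet parameters and accuracy $\varepsilon$.
>
> 1. Make $O(\log(2L/\varepsilon))$ draws from the prior. Let $\hat y_l$ be the sample median of $y_{\langle1\rangle,l}$.
> 2. Find $\hat{\boldsymbol n}$ minimizing $\sum_lw_l^2\hat y_l/(A_l+n_l)$ over real $\boldsymbol n\ge0$ with $\sum_ln_l\le N$.
> 3. In one round, collect $\lfloor f\hat n_l\rfloor$ votes under each criterion $l$.
> 4. Make one draw from the posterior. Let $S$ contain its $\min(J,K)$ best designs.
> 5. Run Algorithm 1 on $S$, with the posterior parameters and the remaining budget.
>
> **OUTPUT:** The design named by Algorithm 1.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ with the following property. Under Assumptions 1–3, for all $K,L,N$ and all weights, Algorithm 2 satisfies*
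$$PCS\ge V(N)-\varepsilon.$$
*It uses at most $N$ experts, $C$ rounds and $C(N+KL\log2L)$ operations.*

**Proof.** See Appendix B.

**Corollary 1.** *In the setting of either theorem, suppose that $c$ workers are available and each evaluation takes at most one unit of time. The stated guarantee is then attained with a total evaluation time of at most $N/c+C$.*

**Proof.** A round of $n$ evaluations takes at most $\lceil n/c\rceil$ units. Sum over the rounds. ∎

Thus the time bound is within a factor $1+\varepsilon$ of $N/c$ for as many as $\varepsilon N/C$ workers, a fixed fraction of the whole budget.

## 5. Conclusion and future work

Under symmetric Dirichlet priors with parameters at least one, the optimal sequential PCS can be attained to within $\varepsilon$ in a number of rounds that is independent of the size of the problem. No extra experts are needed, and the computation is nearly linear for fixed $\varepsilon$. For asymmetric priors with parameters at least one, the same holds for each fixed number of designs.

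The proofs give constants of tower type in $1/\varepsilon$. We therefore report no numerical experiments and do not propose the algorithms as practical replacements for knowledge gradient rules. The guarantee is also additive, so it does not control the ratio of two very small error probabilities.

The smallest sufficient number of rounds remains to be found. Other open directions are asymmetric priors with many designs, parameters below one, and criterion weights that must themselves be elicited.

## Appendix A: Proof of Theorem 1

Let $0<\varepsilon<1$. We prove the result with loss $11\varepsilon$, which suffices after rescaling. Constants are chosen in order of appearance, and "bounded" means bounded in terms of $J$ and $\varepsilon$.

### A.1. A Lipschitz payoff

For $j<k$ in $S$, let $\sigma_{jk}=\sigma_{kj}$ be the standard deviation of $g_j-g_k$. Let $Z_l\in\mathbb R^d$ have coordinates
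$$w_l\,[\,p_{j,l}-p_{k,l}-E(p_{j,l}-p_{k,l})\,]/\sigma_{jk}.$$
Put $Z=\sum_lZ_l$ and $v_l=E|Z_l|^2$, so that $\sum_lv_l=d$. Lemma 1(a) and Minkowski's inequality give $E|Z_l|^4\le\kappa v_l^2$.

With $\Lambda=2d/\varepsilon$, define
$$F_k(Z)=\min_{j\in S\setminus\{k\}}\min\{1,\ \Lambda(g_k-g_j)^+/\sigma_{jk}\}.$$
Each standardized difference is a constant plus or minus a coordinate of $Z$. Hence this formula defines a $\Lambda$-Lipschitz function from $\mathbb R^d$ to $[0,1]$.

Call $EF_{\hat k}(Z)$ the *payoff* of a policy, and call $Z$ the *target*. The payoff never exceeds the success probability. By the density bound in Lemma 1(a), it falls short by at most $2d/\Lambda=\varepsilon$.

Let $\delta=(\varepsilon/\Lambda)^2$. Changing the target by at most $\delta$ in mean square changes the payoff by at most $\varepsilon$.

### A.2. Batches and expensive criteria

Choose $m\ge12d/\delta$, and take $T,\gamma,b_l$ from Proposition 1. Let $N_0=T/(\gamma^2\varepsilon)$. Put $N^-=N$ if $N<N_0$, and $N^-=(1-\gamma)N$ otherwise.

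Run an optimal policy on the virtual votes, and stop before the real cost exceeds $N^-$. The changes in the $Z_l$ are independent and centered, so Proposition 1(b) bounds the mean-square change of the target by $\delta$. By Proposition 1(c), an early stop has probability at most $\varepsilon$. We obtain a policy that reads at most $T$ whole batches per criterion, costs at most $N^-$, and has payoff at least $V_S(N)-3\varepsilon$.

Put $\theta=\delta/2$. Call $l$ *expensive* if $\theta b_l>Nv_l$, and *affordable* otherwise. Answer all requests to an expensive criterion by simulation from an independent prior draw, with corresponding vector $Z_l'$. The set $\mathcal E$ of expensive criteria that receive a request satisfies $\sum_{\mathcal E}b_l\le N$. Therefore $\sum_{\mathcal E}v_l\le\theta$.

The transcript and $Z+\sum_{\mathcal E}(Z_l'-Z_l)$ have the same joint law as the former transcript and target. Taken in order of first request, the terms $Z_l'-Z_l$ are martingale differences, for the filtration that reveals everything about a criterion at its first request. Their sum thus has mean square at most $2\theta=\delta$.

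Consequently, a batch policy using only affordable criteria attains payoff $V_S(N)-4\varepsilon$ at cost at most $N^-$. Write $W$ for the sum of $Z_l$ over the expensive criteria.

### A.3. The tree model

**Lemma A.1.** *There are an integer $D$, a division of $D$ coordinates into $T$ consecutive blocks, and a finite family of mean-zero functions $\{-1,1\}^D\to\mathbb R^d$, called types, that depend only on $d$ and $m$ and have the following property.*

*For each criterion, a randomized encoder chooses a type $Y_l$ before reading any votes, and it outputs one block of signs after each of the first $T$ batches. Given all earlier votes and random draws, each block is uniformly distributed. The full string $\xi_l$ satisfies*
$$E\big|\sqrt{v_l}\,Y_l(\xi_l)-Z_l\big|^2\le2v_l/m.\tag{A.1}$$
*The encoder simulates a bounded number of batches.*

**Proof.** Let $M=E[Z_l\mid T\text{ batches}]/\sqrt{v_l}$. We define random labels of histories by backward induction.

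Since $E|M|^4\le\kappa$, truncation and rounding map $M$ into a fixed finite set with $L^2$ error at most $1/(2\sqrt m)$. The result is the level-$T$ label.

For a history of $t<T$ batches, simulate $Q_t$ independent next batches from the predictive distribution. Compute a level-$(t+1)$ label for each, with fresh randomness. The list of these labels is the level-$t$ label. Here $Q_t\ge2$ is a power of two, chosen after the finite number $R_{t+1}$ of possible level-$(t+1)$ labels is known.

Let $\ell_t$ be the label computed for the real history. The encoder keeps a level-$t$ label $\ell_t'$, starting from $\ell_0'=\ell_0$. After batch $t+1$ it proceeds as follows.

1. It computes $\ell_{t+1}$, and also $Q_t-1$ labels from fresh simulated continuations of the first $t$ real batches.
2. It forms a list of these labels, with $\ell_{t+1}$ in a uniformly random position.
3. It matches this list with the entries of $\ell_t'$ by a bijection that depends only on the two lists and maximizes the number of equal pairs.
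4. It lets $\ell_{t+1}'$ be the partner of $\ell_{t+1}$, and outputs that partner's index as $\log_2Q_t$ signs.

Given the past, the new list has independent, identically distributed entries. The position of $\ell_{t+1}$ is therefore independent of the list, and the output is uniform.

If $\ell_t'=\ell_t$, the conditional probability that $\ell_{t+1}'\ne\ell_{t+1}$ is the total variation distance between the empirical distributions of $\ell_t$ and the new list. Given the first $t$ real batches, these are two independent samples from one law. By the Cauchy–Schwarz inequality, their expected distance is at most $\sqrt{R_{t+1}/Q_t}$. Hence
$$P(\ell_T'\ne\ell_T)\le\sum_{t<T}\sqrt{R_{t+1}/Q_t}.$$
Level-$T$ labels are bounded. We can thus choose $Q_{T-1},\dots,Q_0$ in turn so that $\|\ell_T'-\ell_T\|_2\le1/(2\sqrt m)$.

Given $\ell_0$, the vector $\ell_T'$ is a function of the sign string. Subtract its mean and call the result $Y_l$. Since $M$ is centered and independent of $\ell_0$, this centering does not increase the distance to $M$. Therefore $E|Y_l(\xi_l)-M|^2\le1/m$.

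Finally, $Z_l-\sqrt{v_l}M$ is orthogonal to every function of the $T$ batches and the encoder's draws. By (1), its mean square is at most $v_l/m$. This proves (A.1). ∎

Fix the types. In the *tree model*, each affordable criterion is an independent string of fair signs, revealed in order. The first sign of each block costs $b_l$, and the other signs are free. The target is
$$W+\sum_{l\text{ affordable}}\sqrt{v_l}\,Y_l(\xi_l).$$

The encoders allow any tree policy to be run on real votes at the same cost. Conversely, a tree policy can imitate any batch policy. On seeing a block, it draws the batch and the encoder's new variables from their conditional law given that block and the past. Because the block is uniform given the past, this reproduces the joint law in Lemma A.1.

Given the types, the errors in (A.1) are independent and centered. On average over the types, the two targets therefore differ by at most $2d/m\le\delta$ in mean square. Each direction of imitation loses at most $\varepsilon$ on average.

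### A.4. The job model

For an affordable criterion, $b_l/(Nv_l)\le1/\theta$. Round this ratio up to a multiple $r_l$ of $\rho=\gamma/(4Td)$. Charging $Nr_lv_l$ instead of $b_l$ for each block raises the total cost by at most $\gamma N/4$.

A threshold $\zeta<\theta/N_0$ will be chosen below. An affordable criterion is *light* if $v_l\le\zeta$, and *heavy* otherwise. At most $d/\zeta$ criteria are heavy.

If $N<N_0$, every affordable criterion has $v_l\ge\theta/N>\zeta$. In that case let the job model be the tree model with budget $N$, and go to Section A.6. Assume now that $N\ge N_0$.

Divide the light criteria into *classes* with equal type and equal $r_l$. A *site* $s$ consists of a nonempty class and an internal node of the binary tree of depth $D$. We attach three quantities to it.

- The mass $\mu_s$ is $2^{-\mathrm{depth}(s)}$ times the sum of $v_l$ over the class.
- The price $r_s$ is the class's value of $r_l$ if the node starts a block, and zero otherwise.
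- The vector $\boldsymbol h_s$ is half the difference between the conditional means of the type at the children $+1$ and $-1$.

Then $Y_l(\xi_l)$ is the sum, over the sites on its path, of $\boldsymbol h_s$ times the sign drawn at $s$. The number of sites and all $|\boldsymbol h_s|$ are bounded independently of $\zeta$. Moreover, $\sum_sr_s\mu_s\le Td(1/\theta+\rho)$. We can therefore fix a bounded integer $G$ with
$$\sum_sr_s\mu_s/G\le\gamma/4.\tag{A.2}$$

Let $B_s$ be independent standard Brownian motions, and set
$$X_{s,i}=B_s(i\mu_s/G)-B_s((i-1)\mu_s/G),\qquad i=1,\dots,G.$$
Write $[x]$ for the nearest point to $x$ in a finite grid containing zero. All variances are at most $d$, so a fixed grid, independent of $\zeta$, ensures that
$$E\Big|\sum_{s,i}\boldsymbol h_s\big(X_{s,i}-[X_{s,i}]\big)\Big|^2\le\delta.\tag{A.3}$$

The *job model* keeps $W$ and the heavy criteria, and replaces the light criteria by jobs $(s,i)$. Job $(s,i)$ costs $Nr_s\mu_s/G$ and reveals $[X_{s,i}]$. Unless $s$ is a root, the job is available only after $(\mathrm{parent}(s),i)$. The light part of the target is $\sum_{s,i}\boldsymbol h_s[X_{s,i}]$, and the budget is $(1-\gamma/4)N$.

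### A.5. Comparison of the two models

Below, $o(1)$ denotes a quantity that tends to zero in probability as $\zeta\to0$, uniformly over instances, types and policies. All earlier constants stay fixed.

**An embedding.** Suppose that all signs of the light criteria are revealed one at a time, in any adaptive order. We generate them by Skorokhod embedding. Each site has a clock $t_s$, initially zero. When criterion $l$ draws a sign at $s$, run $B_s$ from its clock until it has moved by $\pm\sqrt{v_l}$. Use the direction as the sign, and advance the clock. By the strong Markov property, the signs have the correct law.

Let $a_s$ be the sum of $v_l$ over the criteria that have reached $s$. Let $n_s$ be the same sum over those that have drawn their sign at $s$. Each exit time has mean $v_l$ and variance $2v_l^2/3$. Thus $t_s-n_s$ is a martingale, and so is $a_{s'}-n_s/2$ for each child site $s'$ of $s$. Their final variances are at most $\sum_{l\text{ light}}v_l^2\le\zeta d$. Doob's inequality gives, simultaneously at all steps,
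$$t_s=n_s+o(1),\qquad n_{s'}\le a_{s'}=n_s/2+o(1).\tag{A.4}$$

At the end $n_s=a_s$, so $t_s=\mu_s+o(1)$. The light part of the tree target is exactly $\sum_s\boldsymbol h_sB_s(t_s)$. By the continuity of Brownian motion on $[0,d+1]$, it equals
$$\sum_{s,i}\boldsymbol h_sX_{s,i}+o(1).\tag{A.5}$$

**From trees to jobs.** A job policy imitates a tree policy through this embedding. When the clock of $s$ enters its $i$th interval, the policy buys $(s,i)$, after first buying any missing jobs with index $i$ at the ancestors of $s$. It draws the Brownian path on that interval from its conditional law given $[X_{s,i}]$. Beyond time $\mu_s$ it simulates the path at no cost. The imitated policy sees only its signs.

Suppose that $i$ is the largest index bought at $s$. Then $(i-1)\mu_{s'}/G\le t_{s'}$ for some site $s'$ lying $j\ge0$ levels below $s$. Since $\mu_s=2^j\mu_{s'}$ and $j\le D$, (A.4) gives
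$$(i-1)\mu_s/G\le2^jt_{s'}\le n_s+o(1).$$
The jobs therefore cost at most $N\sum_sr_s(n_s+\mu_s/G)+o(1)N$.

The amount $N\sum_sr_sn_s$ is the tree policy's spending on light criteria at the rounded prices. If the tree policy costs at most $N^-$, then (A.2) bounds the total cost of the imitation by
$$N^-+\gamma N/2+o(1)N=(1-\gamma/2+o(1))N.$$
Stopping at the job model's budget thus matters with probability tending to zero. By (A.3) and (A.5), the loss in payoff is at most $2\varepsilon$ for small $\zeta$.

**From jobs to trees.** Split each class into $G$ groups, possibly empty, so that the first $i$ groups carry a fraction $i/G$ of its total variance, up to an additive error $\zeta$. To execute $(s,i)$, reveal the next sign of every member of group $i$ that stands at $s$. Let $\hat X_{s,i}$ be the sum of these signs weighted by $\sqrt{v_l}$, and report $[\hat X_{s,i}]$ to the job policy.

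The array $(\hat X_{s,i})$ and the membership of every job are functions of the sign strings. They do not depend on the order of execution. We may therefore couple them with $(X_{s,i})$ by the embedding that completes the first groups, then the second groups, and so on.

After $i$ groups, (A.4) shows that both $n_s$ and $t_s$ equal $i\mu_s/G+o(1)$. Hence $\hat X_{s,i}=X_{s,i}+o(1)$, and the true cost of $(s,i)$ is at most $Nr_s(\mu_s/G+o(1))$.

The rounding map has finitely many discontinuities, none at zero. Away from zero, centered normal densities are bounded uniformly in their variance. So, with probability tending to one, $[\hat X_{s,i}]=[X_{s,i}]$ for all jobs. On this event the policy makes the same decisions in both models, and its true cost is at most $(1-\gamma/4+o(1))N$.

Stopping before the cost exceeds $N$ again matters with probability tending to zero. By (A.3) and (A.5), the loss is at most $2\varepsilon$ for small $\zeta$. Fix $\zeta$ so that both comparisons hold.

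### A.6. Completion of the proof

The job model has boundedly many probes, each with boundedly many outcomes. It therefore has boundedly many deterministic policies, one of which is optimal. Payoffs lie in $[0,1]$, so a bounded number of simulations selects a feasible policy with expected loss at most $\varepsilon$.

The losses are $4\varepsilon$ in Section A.2, $2\varepsilon$ in Section A.3, $4\varepsilon$ in Section A.5 and $\varepsilon$ here. The success probability is at least the payoff, hence at least $V_S(N)-11\varepsilon$.

Each paid job and each batch of a heavy criterion takes one round, so the number of rounds is bounded. The budget is respected by construction.

For the computation, merge the designs outside $S$ into one category by adding their Dirichlet parameters. This takes $O(KL)$ operations. A simulated vote then takes $O(J)$ operations, and a draw of $W$ takes $O(J^2L)$. The encoders simulate boundedly many batches per affordable criterion, and the batch sizes of these criteria sum to at most $Nd/\theta$. The total is at most $C(N+KL)$. ∎

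## Appendix B: Proof of Theorem 2

Let $0<\varepsilon<1$. We prove the result with loss $9\varepsilon$. Constants in this appendix never depend on $K$, $L$, $N$, the weights or the prior parameters.

### B.1. Small leads and large variances

Fix a design $k$. The ratios $p_{j,l}/(1-p_{k,l})$, $j\ne k$, are independent of the beta variables $p_{k,l}$. Hold the ratios fixed, and let $\partial_l$ denote differentiation in $p_{k,l}$. Almost everywhere,
$$w_l\le\partial_l\Delta_k\le2w_l.\tag{B.1}$$
In particular, $\Delta_k$ has no atoms. For constants $c_l$ and a Lipschitz function $H$, integration by parts gives
$$E\Big[H\sum_lc_l(p_{k,l}-Ep_{k,l})\Big]=E\sum_l\frac{c_l\,y_{k,l}}{A_l}\,\partial_lH.\tag{B.2}$$
This is the Stein identity for the beta law (see Goldstein & Reinert, 2013), applied in each coordinate.

The next lemma needs only Assumption 2, so it also applies to every posterior.

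**Lemma B.1.** *Let $\tau_k=\sum_lw_l^2y_{k,l}/A_l$. For $t>0$ and $0<\delta<1$,*
$$P\big(0\le\Delta_k\le t,\ \tau_k>128\,t^2/\delta^4\big)\le\delta.$$

**Proof.** Let $\sigma^2=\operatorname{Var}g_k=E\tau_k$. Apply (B.2) with $c_l=w_l$ and $H=\min(\Delta_k^+,t)-t/2$. By (B.1) and $|H|\le t/2$,
$$E[\tau_k\mathbf 1\{0\le\Delta_k\le t\}]\le\sigma t/2.$$

Put $\eta=\delta/8$. Give criterion $l$ the weight $w_l^2Ey_{k,l}/A_l$, so that the weights sum to $\sigma^2$. By Lemma 1(b) and Markov's inequality, the criteria with $y_{k,l}<\eta^2Ey_{k,l}$ carry at least half of this weight with probability at most $4\eta$. Hence $P(\tau_k\le\eta^2\sigma^2/2)\le\delta/2$.

The probability in the lemma is therefore at most
$$\frac\delta2+\frac{\sigma t}{2\max\{128t^2/\delta^4,\ \eta^2\sigma^2/2\}}.$$
The maximum is at least the geometric mean of its two terms, which is $\sigma t/\delta$. ∎

### B.2. The scale of the lead

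From now on Assumption 3 holds. Define
$$\Psi(x)=KP(\Delta_1\ge x)=E\,\#\{k:\Delta_k\ge x\}.$$
Since $\Delta_1$ is concave in the priorities, Prékopa's theorem shows that $\Psi$ is log-concave. It is also continuous, with $\Psi(0)=1$ and $\Psi(1)=0$. Choose $u>0$ with $\Psi(u)=1/e$. Concavity of $\ln\Psi$ gives
$$P(\Delta_{\langle1\rangle}\ge xu)=\Psi(xu)\le e^{-x}\quad(x\ge1),\qquad\Psi(-xu)\le e^x\quad(x\ge0).\tag{B.3}$$

Let $P_1$ be the prior conditioned on $\langle1\rangle=1$. By symmetry, the vector $(p_{\langle1\rangle,l})_l$ has the law of $(p_{1,l})_l$ under $P_1$.

We also need a smoothed form of $P_1$. Put $\phi(z)=\exp(2\min(z,0)/u)$, and let $\nu$ be the probability measure whose density with respect to the prior is proportional to $\phi(\Delta_1)$. This measure is log-concave. By (B.3),
$$KE\phi(\Delta_1)=\int_0^1\Psi\big(\tfrac u2\ln s\big)\,ds\le\int_0^1s^{-1/2}\,ds=2.$$
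Since $\phi(\Delta_1)=1$ when design 1 is best, it follows that $P_1\le2\nu$.

Define $\bar y_l=E_\nu y_{1,l}$. Lemma 1(b) and Markov's inequality give
$$P_1(y_{1,l}<\eta^2\bar y_l)\le4\eta,\qquad P_1(y_{1,l}>8\bar y_l)\le1/4.\tag{B.4}$$

Define $U$ by (2). Call a real vector $\boldsymbol n\ge0$ *feasible* if $\sum_ln_l\le N$. Let $\boldsymbol n^*$ minimize $U$ among feasible vectors, and let $U^*=U(\boldsymbol n^*)$. Since $A_l\ge2$, we have $A_l+\lfloor fn_l\rfloor\ge f(A_l+n_l)$ for $0<f\le1/2$. Thus
$$U(\lfloor f\boldsymbol n\rfloor)\le U(\boldsymbol n)/f.\tag{B.5}$$

### B.3. Screening

**Lemma B.2.** *There is a constant $C_1=C_1(\varepsilon)$ such that $V(N)\ge\varepsilon$ implies $U^*\le C_1u^2$.*

**Proof.** Take an optimal policy. Put $x=\ln(4/\varepsilon)$ and $C_0=128x^2(4/\varepsilon)^4$. Apply Lemma B.1 to the final posterior, with $k=\hat k$, $t=xu$ and $\delta=\varepsilon/4$. By (B.3), the winner's lead exceeds $xu$ with probability at most $\varepsilon/4$. The policy is correct with probability at least $\varepsilon$, and its final allocation is feasible. Hence, with probability at least $\varepsilon/2$,
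$$\min_{\boldsymbol n\text{ feasible}}\ \sum_l\frac{w_l^2\,y_{\langle1\rangle,l}}{A_l+n_l}\le C_0u^2.\tag{B.6}$$

We now bound the left side from below. Put $\omega_l=w_l^2\bar y_l/(A_l+n_l^*)$, so that $\sum_l\omega_l=U^*$. The optimality conditions for $\boldsymbol n^*$ give $\sum_ln_l^*=N$ and a multiplier $\lambda$ such that $\omega_l\le\lambda(A_l+n_l^*)$, with equality when $n_l^*>0$. In particular, $U^*\ge\lambda N$.

Let $\boldsymbol n$ be feasible. Every criterion with $A_l+n_l>4(A_l+n_l^*)$ has $n_l\ge3(A_l+n_l^*)$. These criteria therefore have total $\omega$-weight at most $\lambda N/3\le U^*/3$.

Take $\eta=\varepsilon/25$. By (B.4) and Markov's inequality, with probability at least $1-12\eta$, the criteria with $y_{\langle1\rangle,l}<\eta^2\bar y_l$ also have total $\omega$-weight at most $U^*/3$. On this event, the remaining criteria contribute at least $\eta^2U^*/12$ to the sum in (B.6), for every feasible $\boldsymbol n$.

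Since $12\eta<\varepsilon/2$, the two events intersect. Thus $U^*\le12C_0u^2/\eta^2$. ∎

**Lemma B.3.** *For every $\Gamma>0$ there is an integer $J=J(\Gamma,\varepsilon)\ge2$ with the following property. Collect a pilot with fixed sizes $\boldsymbol n$ such that $U(\boldsymbol n)\le\Gamma u^2$. Let $S$ contain the $\min(J,K)$ best designs of one posterior draw. Then $P(\langle1\rangle\notin S)\le\varepsilon$.*

**Proof.** Let $g_k'$ be the global priorities in the posterior draw. Marginally, this draw has the prior law. With $c_l=w_lA_l/(A_l+n_l)$, the posterior mean formula gives
$$E[g_k'\mid\boldsymbol p_1,\dots,\boldsymbol p_L]=g_k-\sum_lc_l(p_{k,l}-1/K).$$
Put $B=\sum_lc_l(p_{1,l}-1/K)$ and $R=\max_kg_k'-g_{\langle1\rangle}'\ge0$. Since $E\max_kg_k'=Eg_{\langle1\rangle}$,
$$ER=E[g_{\langle1\rangle}-g_{\langle1\rangle}']=E_{P_1}B\le2E_\nu|B|.$$

Let $h(z)$ be $z/u$ clipped to $[-1,1]$. Apply (B.2) with $k=1$ and $H=h(B)\phi(\Delta_1)$. We have $c_l\le w_l$, $|h'|\le1/u$ and $0\le\phi'\le2\phi/u$. With (B.1), these give $|\partial_lH|\le5w_l\phi(\Delta_1)/u$. Dividing by $E\phi(\Delta_1)$ yields
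$$E_\nu[Bh(B)]\le5U(\boldsymbol n)/u\le5\Gamma u.$$
Since $|B|\le u+Bh(B)$, we obtain $ER\le2(1+5\Gamma)u$.

Put $x=4(1+5\Gamma)/\varepsilon$ and $J=\lceil2e^x/\varepsilon\rceil$. Markov's inequality gives $P(R>xu)\le\varepsilon/2$. By (B.3), the number of designs within $xu$ of the top of the draw has mean at most $e^x$. It exceeds $J$ with probability at most $\varepsilon/2$. Outside these two events, $\langle1\rangle\in S$. ∎

### B.4. Paying for the pilot

**Lemma B.4.** *There are $\gamma\in(0,1/2)$ and $N_0\ge1$, depending only on $\varepsilon$, such that*
$$V(\lfloor(1-\gamma)N\rfloor)\ge V(N)-4\varepsilon\qquad\text{for all }N\ge N_0.$$

**Proof.** We may assume that $V(N)\ge\varepsilon$. Put $\boldsymbol n^0=\lfloor\boldsymbol n^*/2\rfloor$, and call the first $n_l^0$ votes of each criterion its *initial votes*. By Lemma B.2 and (B.5), $U(\boldsymbol n^0)\le2C_1u^2$. Lemma B.3 then defines, from the initial votes, a set $S$ of at most $J_0=J(2C_1,\varepsilon)$ designs. This set is used only in the analysis.

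Choose $m$ with $14J_0^2m^{-1/3}\le\varepsilon$. Take $T$ and $\gamma$ from Proposition 1, and let $N_0=T/(\gamma^2\varepsilon)$.

Imitate an optimal policy with budget $N$ as follows. Answer its first $n_l^0$ requests to criterion $l$ with the real initial votes. Answer later requests with the device of Proposition 1 for the posterior given those votes. Initial votes that are never requested are not collected. By Proposition 1(a), the policy names the best design under the $\tilde{\boldsymbol p}_l$ with probability $V(N)$.

Condition on all initial votes and on $S$. The real and virtual priorities then both have the posterior law. For a pair $j,k$ in $S$, let $\sigma$ be the posterior standard deviation of $g_j-g_k$. The real and virtual differences are within $12\sigma^2/m$ of each other in mean square.

Their signs can differ only if the real difference is within $m^{-1/3}\sigma$ of zero, or if the two differences are more than $m^{-1/3}\sigma$ apart. By Lemma 1(a) and Chebyshev's inequality, this has probability at most $14m^{-1/3}$. So the two rankings of $S$ agree except with probability $\varepsilon$. Unconditionally, each of the two winners lies outside $S$ with probability at most $\varepsilon$. The winners therefore coincide with probability at least $1-3\varepsilon$.

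Suppose that the policy requests $X_0$ initial votes and $X$ virtual votes. Then $X_0\le N/2$ and $X_0+X\le N$. By Proposition 1(c), with probability at least $1-\varepsilon$ the real cost is at most
$$X_0+(1-4\gamma)X+\gamma N\le(1-3\gamma)N+4\gamma X_0\le(1-\gamma)N.$$
Stopping before this amount is exceeded loses at most another $\varepsilon$. ∎

### B.5. Completion of the proof

Take $\gamma$ and $N_0$ from Lemma B.4. In Algorithm 2, set
$$f=\min\{\gamma,\ 1/(2N_0)\},\qquad J=J(2048\,C_1/f,\ \varepsilon).$$
In Step 1, let the number of draws be the smallest odd integer that is at least $8\ln(2L/\varepsilon)$. If $V(N)<\varepsilon$, the bound on the PCS is trivial, so assume otherwise.

By (B.4) with $\eta=1/16$ and Hoeffding's inequality, with probability at least $1-\varepsilon$,
$$\bar y_l/256\le\hat y_l\le8\bar y_l\qquad\text{for all }l.$$
On this event $U(\hat{\boldsymbol n})\le2048\,U^*$. By Lemma B.2 and (B.5), the pilot then has $U\le2048\,C_1u^2/f$. Lemma B.3 gives
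$$P(\langle1\rangle\notin S)\le2\varepsilon.\tag{B.7}$$

Let $N'$ be the remaining budget. If $N<N_0$, the pilot is empty and $N'=N$. Otherwise $N'\ge(1-\gamma)N$. In either case $V(N')\ge V(N)-4\varepsilon$.

One option after the pilot is to ignore it and run, on fresh votes, an optimal policy for the original prior with budget $N'$. Whenever that policy is correct and $\langle1\rangle\in S$, it names the best member of $S$. By (B.7), the value $V_S(N')$ under the posterior therefore has expectation at least $V(N)-6\varepsilon$.

The posterior satisfies Assumption 2, so Theorem 1 attains this value to within $\varepsilon$. By (B.7) again, the best member of $S$ is $\langle1\rangle$ except with probability $2\varepsilon$. The PCS is thus at least $V(N)-9\varepsilon$.

The policy uses at most $N$ experts, and at most one round more than Algorithm 1 on a set whose size is bounded in terms of $\varepsilon$. Step 1 takes $O(KL\log(2L/\varepsilon))$ operations. The solution in Step 2 has the form $\hat n_l=(w_l\sqrt{\hat y_l/\lambda}-A_l)^+$, and $\lambda$ is found by sorting in $O(L\log2L)$ operations. The remaining steps take at most $C(\varepsilon)(N+KL)$ operations. Rescaling $\varepsilon$ completes the proof. ∎
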